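# Sharp Clustering Rates for Nonlinear Node Embeddings in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepWalk and its negative sampling variant embed a graph by maximizing a nonconcave objective. For a two-block stochastic block model of expected degree $\Delta>(nd)^{2/3}\log n$, Harker and Bhaskara showed that optimal $d$-dimensional embeddings lie within mean squared distance $\tilde O(\Delta^{-1/2})$ of two antipodal vectors. We find the true size of this error. In every dimension and at every diverging degree, it is at most $e^{-(I-o(1))\Delta}$ for an explicit exponent $I$. Above the sharp threshold $\Delta=(\log n)/I$ the error is exactly zero, and below it we prove a matching lower bound. We also extend the clustering guarantee to any number of blocks, unequal block sizes and every dimension, with error $O(1/\Delta)$. This rate is tight already for three blocks.

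## 1 INTRODUCTION

A node embedding assigns a vector to each vertex of a graph, so that tasks such as clustering and classification can be treated geometrically. Spectral embeddings have a mature theory, developed largely on the stochastic block model (SBM) (McSherry, 2001). Less is known about DeepWalk (Perozzi et al., 2014) and node2vec (Grover & Leskovec, 2016). These methods fit random walk statistics with a softmax objective or with skip-gram with negative sampling (SGNS).

One line of work replaces the objective by a matrix factorization, which is justified in high dimension (Levy & Goldberg, 2014; Qiu et al., 2018), and analyzes that factorization (Zhang & Tang, 2021; Barot et al., 2021). Harker & Bhaskara (2023) studied the objectives themselves, over vectors of length at most one. Their main result (Theorem 8) concerns two equal, well separated blocks with $\Delta>(nd)^{2/3}\log n$. It places every solution within $\delta$ of the optimum at mean squared distance $O(\delta)+\tilde O(\Delta^{-1/2})$ from an antipodal pair. They conjectured that this persists in sparse graphs, and asked about the dependence on $d$, more blocks, and unequal blocks.

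Davison et al. (2024) later treated SGNS in general block models with $\Delta\gg\log n$, obtaining error of order $\sqrt{\max\{\log n,d\}/\Delta}$. Their result for the vectors requires $d$ to equal the rank of the limiting inner product matrix, and a norm bound large enough to accommodate that matrix. Harker & Bhaskara (2024) analyzed gradient descent for $d=1$ at polynomial degree. All of these error bounds decay polynomially, which leads to our question:

> How well clustered are the optimal DeepWalk and SGNS embeddings, as a function of the degree?

A uniform comparison between the objective and its expectation cannot detect exponentially small errors. We instead expand the objective around the antipodal solution. The linear term gives each vertex a *margin*, and the quadratic term is controlled spectrally. This division follows the analysis of semidefinite programs by Fei & Chen (2020), and exact optimality of the planted solution is familiar for those programs (Hajek et al., 2016). Here the objective is nonlinear, the margins depend on random walks of several steps, and the resulting exponent differs from the information-theoretic one.

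**Results.** The following hold for both objectives and every fixed window length.

1. Our main result (Theorem 6) bounds the two-block error by $O(\delta+e^{-(I-\eta)\Delta})$ for any $\eta>0$, uniformly in $d$. The additive term disappears when $\Delta$ exceeds $(\log n)/I$ by any constant factor.
2. The exponent and the threshold are sharp (Theorem 6, part 3), as are the separation conditions.
3. For general block models, we prove a clustering bound $O(\delta+1/\Delta)$ at all degrees $\Delta\ge1$, whenever the dimension is low or the norm constraint binds (Theorem 9).
4. For $3\le K\le d+1$ equal, well separated blocks, the centers form a regular simplex and the error has exact order $1/\Delta$ (Theorem 10).

Section 2 sets up the problem, and Section 3 treats block structured co-occurrences. Section 4 passes to sparse random graphs. Section 5 contains the main result, and Section 6 covers more blocks.

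## 2 BACKGROUND AND PROBLEM SETUP

**Common Notation.** We write $|x|$ for Euclidean length and $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$. For a matrix $X$ with columns $x_1,\dots,x_n$, or a vector with these entries, $\|X\|^2=\operatorname{avg}_i|x_i|^2$. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, and $N\cdot\Theta=\sum_{ij}N_{ij}\Theta_{ij}$. In every dimension,

$$|N\cdot X^\top Y|\le n\|N\|_{\rm op}\|X\|\|Y\|.\tag{1}$$

Positive constants $c,C$ may depend on the fixed model parameters and on auxiliary constants such as $\eta,\epsilon$. They never depend on $n,d,\Delta,\delta$.

### 2.1 Stochastic Block Model

The vertices form blocks $V_1,\dots,V_K$ with fixed proportions $\rho_k>0$. Fix a symmetric matrix $B$ with positive entries and $\sum_{kl}\rho_k\rho_lB_{kl}=1$. Put $P_{ij}=\Delta B_{kl}/n\le1$ for $i\in V_k$, $j\in V_l$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bern}(P_{ij})$, $i<j$, are independent. The degrees are $d_i$, and the edge set is $E$.

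In the *symmetric* SBM the blocks are equal, and $P_{ij}$ is $p$ within blocks and $q$ across them, with $p/q>1$ fixed. Then $\Delta=n(p+(K-1)q)/K$, and we set $\theta=(p-q)/(p+(K-1)q)\in(0,1)$.

### 2.2 DeepWalk

**Co-occurrences.** Fix a window $T\ge1$ and a walk length $L>T$. Let $\pi_i=d_i/(2|E|)$ and $W_{ij}=A_{ij}/d_i$, with zero rows at isolated vertices. As in Harker & Bhaskara (2023, Lemma 1), we use the limit of infinitely many stationary walks. Normalized to have total mass one, the co-occurrence matrix is

$$M=\sum_{t=1}^T\omega_t\operatorname{diag}(\pi)W^t,\qquad \omega_t=\frac{L-t}{\sum_{k=1}^T(L-k)}.$$

It is symmetric, with row sums $\pi$. Define $\overline\pi,\overline W,\overline M$ in the same way from $P$ in place of $A$. In the symmetric SBM, $n^2\overline M$ equals $a$ on diagonal blocks and $b$ elsewhere, where

$$\lambda=\sum_t\omega_t\theta^t,\qquad a=1+(K-1)\lambda,\qquad b=1-\lambda.$$

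We also put $\kappa=\lambda/\theta$.

**Objectives.** A solution $X,Y\in\mathbb R^{d\times n}$ is *feasible* if all its columns have length at most one. Let $\sigma$ be the sigmoid and $s_n>0$ the fixed negative sampling parameter. The objectives depend only on $\Theta=X^\top Y$:

$$\mathcal L_{\rm dw}(M;\Theta)=M\cdot\Theta-\sum_i\pi_i\log\sum_je^{\Theta_{ij}},$$

$$\mathcal L_{\rm ns}(M;\Theta)=\sum_{ij}\big[M_{ij}\log\sigma(\Theta_{ij})+s_n\pi_i\pi_j\log\sigma(-\Theta_{ij})\big].$$

We write $\mathcal L$ for either one, and also use the notation $\mathcal L(M;X,Y)$. A feasible solution is *$\delta$-optimal* if its value is within $\delta$ of the maximum in dimension $d$.

For DeepWalk, let $[\Theta]$ be $\Theta$ with the mean of each row subtracted. For SGNS, let $[\Theta]=\Theta$. Both objectives are concave in $\Theta$ and depend only on $[\Theta]$. For matrices with entries in $[-1,1]$,

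$$\mathcal L(\overline M;\Theta')\le\mathcal L(\overline M;\Theta)+\nabla\mathcal L(\overline M;\Theta)\cdot(\Theta'-\Theta)-\frac c{n^2}\big\|[\Theta'-\Theta]\big\|_F^2.\tag{2}$$

Indeed, the Hessian of log-sum-exp is a covariance under weights at least $e^{-2}/n$, and $-(\log\sigma)''\ge\sigma(1)\sigma(-1)$ on $[-1,1]$.

## 3 BLOCK STRUCTURED CO-OCCURRENCES

We begin with $\overline M$. Harker & Bhaskara (2023) showed in the symmetric case that it has a block structured maximizer. We need to measure the cost of departing from block structure. Let $\overline X$ replace each column of $X$ by its block mean, and put

$$v(X,Y)=\|X-\overline X\|^2+\|Y-\overline Y\|^2.$$

**Definition 1.** Let $\Theta^\circ$ maximize $\mathcal L(\overline M;\cdot)$ over the compact convex set of matrices $X^\top Y$ arising from feasible solutions of any dimension. By (2), $[\Theta^\circ]$ is unique. The *rank of the model* is $r=\operatorname{rank}[\Theta^\circ]$. The norm constraint *binds* if $\nabla\mathcal L(\overline M;\Theta^\circ)$ has no zero row and no zero column.

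**Theorem 2.** *The matrix $\Theta^\circ$ can be taken block structured. Let $(X,Y)$ be $\epsilon$-optimal for $\overline M$ in dimension $d$.*

1. *If $d\le r$ and $\epsilon$ is below a suitable constant, then $\mathcal L(\overline M;\overline X,\overline Y)-\mathcal L(\overline M;X,Y)\ge c\,v(X,Y)$.*
2. *If $d\ge r$, a block structured solution in dimension $d$ attains $[\Theta^\circ]$. If the constraint also binds, then $v(X,Y)+\|[\overline X^\top\overline Y-\Theta^\circ]\|_\infty^2\le C\epsilon$.*

The proof is in Appendix A.

In the symmetric SBM there is an explicit candidate. Let $\Theta^*$ equal $1$ on diagonal blocks and $-\zeta$ elsewhere, where $\zeta=1/(K-1)$. This is the Gram matrix of a regular simplex. The gradient $\overline R=\nabla\mathcal L(\overline M;\Theta^*)$ takes a value $R_{\rm in}/n^2$ on diagonal blocks and a value $R_{\rm out}/n^2$ elsewhere. Define

$$\gamma_1=\frac{R_{\rm in}-R_{\rm out}}K,\qquad\gamma_0=\frac{R_{\rm in}+(K-1)R_{\rm out}}K.$$

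We call the model *separated* if $\gamma_1>|\gamma_0|$. For DeepWalk, $\gamma_0=0$ and separation means $a/b>e^{K/(K-1)}$. For SGNS, $R_{\rm in}=a\sigma(-1)-s_n\sigma(1)$ and $R_{\rm out}=b\sigma(\zeta)-s_n\sigma(-\zeta)$, so separation means

$$be^{\zeta}<s_n<\frac{2a\sigma(-1)+(K-2)b\sigma(\zeta)}{2\sigma(1)+(K-2)\sigma(-\zeta)}.$$

Let $m_X=\operatorname{avg}_ix_i$, let $X^c=\overline X-m_X\mathbf1^\top$, and put $\operatorname{Cov}(X,Y)=\operatorname{avg}_i\langle x_i^c,y_i^c\rangle$.

**Lemma 3.** *Every feasible solution satisfies*

$$2(1-\operatorname{Cov}(X,Y))\ge\|X-X^c\|^2+\|Y-Y^c\|^2+\|X^c-Y^c\|^2,$$

$$\overline R\cdot(\Theta^*-X^\top Y)\ge(\gamma_1-|\gamma_0|)(1-\operatorname{Cov}(X,Y)).$$

*Proof.* We have $2(1-\operatorname{Cov})=(1-\|X^c\|^2)+(1-\|Y^c\|^2)+\|X^c-Y^c\|^2$. The map $X\mapsto X^c$ is an orthogonal projection, so $1-\|X^c\|^2\ge\|X-X^c\|^2\ge|m_X|^2$. This gives the first inequality, and also $|\langle m_X,m_Y\rangle|\le1-\operatorname{Cov}$. The second follows from $\overline R\cdot X^\top Y=\gamma_1\operatorname{Cov}+\gamma_0\langle m_X,m_Y\rangle$ and $\overline R\cdot\Theta^*=\gamma_1$. ∎

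## 4 FROM BLOCK MATRICES TO SPARSE SBM

### 4.1 Decomposing the Co-occurrence Matrix

In sparse graphs, vertices of unusual degree prevent spectral concentration. Fix a sufficiently small constant $c_0$. Call $i$ *regular* if $c_0\Delta\le d_i\le\Delta/c_0$, and let

$$\beta=\frac1n\sum_{i\text{ irregular}}(1+d_i/\Delta).$$

**Theorem 4.** *If $\Delta$ exceeds a suitable constant, there is an event $\mathcal E$ of probability at least $1-n^{-5}$ on which*

$$\Big|\frac{2|E|}{n\Delta}-1\Big|+\|n\pi-n\overline\pi\|\le\frac C{\sqrt\Delta},\qquad\beta\le\frac C\Delta,$$

$$M=\overline M+N+H,\qquad\|N\|_{\rm op}\le\frac C{n\sqrt\Delta},\qquad\|H\|_1\le C\beta.$$

*In the symmetric SBM, for any fixed $I'<1$, a small enough $c_0$ gives $\mathbb E\beta\le e^{-I'\Delta}$ for large $\Delta$.*

This controls the increments of the noise $\Phi(X,Y)=\mathcal L(M;X,Y)-\mathcal L(\overline M;X,Y)$.

**Lemma 5.** *On $\mathcal E$, any two feasible solutions of the same dimension satisfy*

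$$|\Phi(X,Y)-\Phi(X',Y')|\le\frac C{\sqrt\Delta}\big(\|X-X'\|+\|Y-Y'\|\big)+C\beta.$$

*If both are block structured, the left side is also at most $C\Delta^{-1/2}\|[X^\top Y-X'^\top Y']\|_\infty$.*

Both proofs are in Appendix B.

### 4.2 Discussion

The event $\mathcal E$ concerns only the graph. No net over embeddings is involved, so the dimension does not enter the degree requirement. The remainder $H$ counts walks that meet an irregular vertex. Our exponent $I$ will be less than one, so this remainder will be negligible even on the scale $e^{-I\Delta}$.

## 5 THE EXACT ERROR RATE FOR TWO BLOCK SBM

Consider the symmetric SBM with $K=2$ and label vector $z\in\{\pm1\}^n$. Separation now reads

$$a/b>e^2\quad\text{(DeepWalk)},\qquad eb<s_n<a/e\quad\text{(SGNS)}.\tag{3}$$

Let $\tau=\tanh1$ for DeepWalk and $\tau=(1+s_n)\tanh\frac12$ for SGNS. Condition (3) implies $\lambda>\tau$, so $\vartheta:=\tau/\kappa$ lies in $(0,\theta)$. With $\Lambda(t)=\cosh t-\theta\sinh t$, define

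$$I_{\rm dw}(\vartheta)=\max_{t\ge0}\big[1-\vartheta t-\Lambda(t)\big],\qquad I_{\rm ns}(\vartheta)=\max_{t\ge0}\big[1-e^{\vartheta t}\Lambda(t)\big].\tag{4}$$

Each maximum is attained at some $t>0$ and lies in $(0,1)$. Let $I$ be the one belonging to the chosen objective. Finally, let $\operatorname{err}(X)=\min_{|u|=1}\|X-uz^\top\|^2$.

**Theorem 6.** *Assume (3) and fix $\eta>0$. There are constants $C,\Delta_0$ such that the following hold for $\Delta\ge\Delta_0$, simultaneously for all $d\ge1$ and $\delta\ge0$.*

1. *With probability at least $1-n^{-5}-e^{-\eta\Delta/2}$, for every $\delta$-optimal solution there is a unit vector $u$ with*
$$\|X-uz^\top\|^2+\|Y-uz^\top\|^2\le C\big(\delta+e^{-(I-\eta)\Delta}\big).$$
2. *With probability at least $1-n^{-5}-ne^{-(I-\eta)\Delta}$, the right side can be replaced by $C\delta$. In particular, the optimal solutions are then exactly the pairs $X=Y=uz^\top$ with $|u|=1$.*
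3. *If $\Delta\to\infty$ and $\Delta\le(1-\eta)(\log n)/I$, then with probability $1-o(1)$ every optimal solution satisfies*
$$\operatorname{err}(X)+\operatorname{err}(Y)\ge e^{-(I+\eta)\Delta}.$$
*For DeepWalk with $d\ge2$, this lower bound holds for $\operatorname{err}(X)$ alone.*

Thus exact antipodality has a sharp threshold at $\Delta=(\log n)/I$. Throughout the degree range of Harker & Bhaskara (2023), part 2 removes their additive error altogether, with probability at least $1-n^{-4}$ for large $n$. For SGNS, exchanging $X$ and $Y$ preserves optimality. So the exponent is sharp for the node vectors alone in that case as well.

**Remark (comparison with recovery).** At $\vartheta=0$, both expressions in (4) equal $1-\sqrt{1-\theta^2}$, the exponent governing exact recovery (Abbe et al., 2016; Mossel et al., 2016). Since $\vartheta>0$, our exponent is strictly smaller. A vector can leave its cluster center while remaining on the correct side.

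**Remark (separation).** Condition (3) is sharp up to its endpoints. Suppose $\gamma_1<|\gamma_0|$ and $d\ge2$. For small fixed $h$, one of the attainable matrices $(1-h)zz^\top\pm h\mathbf1\mathbf1^\top$ improves $\mathcal L(\overline M;\cdot)$ by a constant. By Lemma 5, optimal solutions then stay a constant distance from every pair $(uz^\top,uz^\top)$.

For DeepWalk, (3) is the condition of Harker & Bhaskara (2023). Their printed SGNS endpoints are half of ours. The reason is that their Appendix C.1 uses the negative weight $s_n(a+b)n/2$ per block, where their equation (3) gives $s_n(a+b)n/4$.

### 5.1 Margins

In the proof of Theorem 6 we double $\mathcal L_{\rm ns}$, and with it $\overline R,\gamma_0,\gamma_1$. Then $\gamma_1=\lambda-\tau$ for both objectives. We choose $c_0$ in Theorem 4 for $I'=(1+I)/2$.

Let $\mathcal L^*=\mathcal L(M;zz^\top)$ and $R=\nabla\mathcal L(M;zz^\top)$. With $\tau_0=\tanh\frac12$,

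$$R_{ij}=\begin{cases}M_{ij}-\pi_i(1+\tau z_iz_j)/n&\text{(DeepWalk)},\\ M_{ij}(1-\tau_0z_iz_j)-s_n\pi_i\pi_j(1+\tau_0z_iz_j)&\text{(SGNS)}.\end{cases}\tag{5}$$

Multiplying entries by $z_iz_j$ preserves the norms in Theorem 4. So on $\mathcal E$,

$$R=\frac{\gamma_1zz^\top+\gamma_0\mathbf1\mathbf1^\top}{n^2}+N'+H',\qquad\|N'\|_{\rm op}\le\frac C{n\sqrt\Delta},\quad\|H'\|_1\le C\beta.\tag{6}$$

The *margins* of vertex $i$ are $\nu_i=nz_i(Rz)_i$ and $\mu_i=nz_i(R^\top z)_i$. The key lemma says that only vertices of small margin can profit from moving.

**Lemma 7.** *Fix $0<\epsilon\le(\gamma_1-|\gamma_0|)/2$. There is $\delta_0>0$ such that the following holds on $\mathcal E$ for large $\Delta$. For every feasible solution with $\mathcal L(M;X,Y)\ge\mathcal L^*-\delta_0$, there is a unit vector $u$ with*

$$\mathcal L(M;X,Y)-\mathcal L^*\le-\frac\epsilon2S+\operatorname{avg}_i\big[(\epsilon-\nu_i)_+\ell_i+(\epsilon-\mu_i)_+\ell_i'\big]+C\beta.$$

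*Here $\ell_i=1-z_i\langle x_i,u\rangle$, $\ell_i'=1-z_i\langle y_i,u\rangle$ and $S=\operatorname{avg}_i(\ell_i+\ell_i')$.*

*Proof.* Take $u$ in the direction of $(X+Y)z$, or arbitrarily if this vector is zero. Write $F=X-uz^\top$ and $F'=Y-uz^\top$. Feasibility gives

$$0\le\ell_i\le|f_i|\le2,\qquad|f_i|^2\le2\ell_i,\tag{7}$$

and likewise for $F'$.

We first check that $S$ is small. Concavity, (1), (6) and Lemma 3 give, for every feasible solution,

$$\mathcal L(M;X,Y)-\mathcal L^*\le-c(1-\operatorname{Cov}(X,Y))+C\Delta^{-1/2}.\tag{8}$$

Also $\operatorname{Cov}(X,Y)=\langle Xz/n,Yz/n\rangle\le|(X+Y)z/(2n)|^2\le1-S/2$. Hence $S\le C(\delta_0+\Delta^{-1/2})$.

Next, $\langle x_i,y_j\rangle-z_iz_j=-z_iz_j(\ell_i+\ell_j')+\langle f_i,f_j'\rangle$. By concavity,

$$\mathcal L(M;X,Y)-\mathcal L^*\le-\operatorname{avg}_i(\nu_i\ell_i+\mu_i\ell_i')+R\cdot F^\top F'.\tag{9}$$

By (1), (6) and (7),

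$$R\cdot F^\top F'\le\gamma_1\langle Fz/n,F'z/n\rangle+\gamma_0\langle m_F,m_{F'}\rangle+C\Delta^{-1/2}S+C\beta.$$

By the choice of $u$, the components of $Fz$ and $F'z$ orthogonal to $u$ are opposite. The first inner product is therefore at most $(\operatorname{avg}\ell_i)(\operatorname{avg}\ell_i')\le S^2/4$.

For the second, let $\mathcal G=\{i:\nu_i,\mu_i\ge\gamma_1-\epsilon\}$. By (6), each of $\nu-\gamma_1\mathbf1$ and $\mu-\gamma_1\mathbf1$ is the sum of a vector of norm $O(\Delta^{-1/2})$ and a vector of mean absolute value $O(1/\Delta)$. So at most $Cn/\Delta$ vertices lie outside $\mathcal G$. Splitting the mean $m_F$ accordingly and using Cauchy–Schwarz,

$$|m_F|^2\le\frac2n\sum_{i\in\mathcal G}\ell_i+C\Delta^{-1/2}S.$$

The same holds for $F'$. Thus

$$R\cdot F^\top F'\le\frac{|\gamma_0|}n\sum_{i\in\mathcal G}(\ell_i+\ell_i')+C(\delta_0+\Delta^{-1/2})S+C\beta.$$

For every $i$ we have $\nu_i-|\gamma_0|\mathbb 1\{i\in\mathcal G\}\ge\epsilon-(\epsilon-\nu_i)_+$, and likewise for $\mu_i$. Substitute into (9), and take $\delta_0$ small and $\Delta$ large. ∎

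The margins involve walks of up to $T$ steps. The next lemma reduces them to edge counts at a single vertex, apart from an error much smaller than $e^{-I\Delta}$. Put $U_i=z_i(Az)_i/\Delta$ and $\hat d_i=d_i/\Delta$, and define

$$\nu_i^\circ=\kappa(U_i-\vartheta\hat d_i),\qquad\mu_i^\circ=\begin{cases}\kappa(U_i-\vartheta)&\text{(DeepWalk)},\\ \nu_i^\circ&\text{(SGNS)}.\end{cases}$$

**Lemma 8.** *Fix $\epsilon>0$ and let $\Delta$ be large. There is a random set $\mathcal B$ containing the irregular vertices, with mass $\beta'=\frac1n\sum_{i\in\mathcal B}(1+\hat d_i)$, such that $\mathbb E\beta'\le2e^{-I'\Delta}$. Every vertex outside $\mathcal B$ has a regular neighbor. On $\mathcal E$,*

$$|\nu_i-\nu_i^\circ|+|\mu_i-\mu_i^\circ|\le\epsilon+\psi_i,\qquad\text{where }\psi_i\ge0\text{ and }\operatorname{avg}_i\psi_i\le C\beta'.$$

The proof is in Appendix C.1.

### 5.2 Proof of Theorem 6

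Call a regular vertex *weak* if $\min(\nu_i^\circ,\mu_i^\circ)<2\epsilon$. At a regular vertex that is not weak, both positive parts in Lemma 7 are at most $\psi_i$. At every vertex they are at most $C(1+\hat d_i)$, by (5). Lemma 7 therefore yields

$$\mathcal L(M;X,Y)-\mathcal L^*\le-\frac\epsilon2S+\frac Cn\sum_{i\text{ weak}}(\ell_i+\ell_i')+C\beta'.\tag{10}$$

Let $\Xi=\beta'+\#\{\text{weak vertices}\}/n$. The optimum is at least $\mathcal L^*$. So by (7) and (10), on $\mathcal E$ every $\delta$-optimal solution satisfies

$$\|X-uz^\top\|^2+\|Y-uz^\top\|^2\le C(\delta+\Xi).\tag{11}$$

For $\delta>\delta_0$ this holds trivially after enlarging $C$.

It remains to bound $\Xi$. The numbers of neighbors of $i$ in the two blocks are independent binomials. Hence, for all real $t,w$,

$$\mathbb E\exp\big(\Delta(-tU_i+w\hat d_i)\big)\le e\cdot\exp\big(\Delta(e^w\Lambda(t)-1)\big),$$

where the factor $e$ accounts for the missing loop. Apply Markov's inequality with $w=\vartheta t$ and with $w=0$, at the respective maximizers in (4). This gives

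$$\Pr[\kappa(U_i-\vartheta\hat d_i)<2\epsilon]\le e^{1-(I_{\rm ns}(\vartheta)-C_1\epsilon)\Delta},\qquad\Pr[\kappa(U_i-\vartheta)<2\epsilon]\le e^{1-(I_{\rm dw}(\vartheta)-C_1\epsilon)\Delta},$$

with $C_1$ independent of $\epsilon$.

For DeepWalk both events matter, but $I_{\rm ns}(\vartheta)\ge I_{\rm dw}(\vartheta)$. To see this, let $t$ be the maximizer for $I_{\rm dw}$ and put $x=\vartheta t$. Then $\Lambda(t)\le1-x$ and $(1-x)(e^x-1)\le x$, so $e^x\Lambda(t)\le x+\Lambda(t)$.

For small $\epsilon$ and large $\Delta$, we conclude that $\mathbb E\Xi\le e^{-(I-\eta/2)\Delta}$. Markov's inequality and (11) prove part 1. Since $\Xi$ is either zero or at least $1/n$, we have $\Pr[\Xi\ne0]\le n\mathbb E\Xi$, which proves part 2.

For part 3, we find about $ne^{-I\Delta}$ vertices of negative margin and move them to increase the objective. By (10), an optimal solution must move comparably far to match this gain. The full argument is in Appendix C.2. ∎

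## 6 MORE THAN TWO BLOCKS

We now allow any block model from Section 2.1.

**Theorem 9.** *Suppose that $d\le r$ or that the norm constraint binds. For every $\Delta\ge1$, with probability at least $1-n^{-5}$, all $\delta$-optimal solutions satisfy*

$$v(X,Y)\le C(\delta+1/\Delta).$$

*The constraint binds, so that this holds in every dimension, in each of the following cases:*

1. *either objective, in a separated symmetric SBM with any $K\ge2$;*
2. *SGNS with $s_n>e$, in any block model.*

*Proof.* Since $v\le2$, we may assume that $\delta+1/\Delta$ is small. Work on $\mathcal E$. By Lemma 5, the solution is $(\delta+C\Delta^{-1/2})$-optimal for $\overline M$.

If $d\le r$, compare it with the feasible solution $(\overline X,\overline Y)$. Theorem 2(1) and Lemma 5 give $cv\le\delta+C\sqrt{v/\Delta}+C/\Delta$, which implies the claim.

If $d>r$, let $v'=v+\|[\overline X^\top\overline Y-\Theta^\circ]\|_\infty^2$. Apply Lemma 5 between $(X,Y)$ and $(\overline X,\overline Y)$, and then between the latter and a block structured solution attaining $[\Theta^\circ]$. Theorem 2(2) gives $cv'\le\delta+C\sqrt{v'/\Delta}+C/\Delta$, and the claim follows again.

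In case 1, Lemma 3 and concavity show that $\Theta^*$ is optimal, and $R_{\rm out}=\gamma_0-\gamma_1\ne0$. In case 2, a zero row of the gradient would give $\overline M_{ij}=s_ne^{\Theta^\circ_{ij}}\overline\pi_i\overline\pi_j$ for all $j$. Summing over $j$ gives $1\ge s_n/e$, a contradiction. Columns are treated in the same way. ∎

**Remark.** Some hypothesis is needed. Take DeepWalk in the symmetric SBM with $a/b<e^{K/(K-1)}$ and $d\ge K$. Let $Y$ place the blocks on a regular simplex orthogonal to a unit vector $w$, and set $\alpha=\frac{K-1}K\log(a/b)<1$. Put $x_i=\alpha y_i\pm\sqrt{1-\alpha^2}\,w$, splitting the signs evenly within each block. The softmax reproduces the normalized rows of $\overline M$. So this unclustered solution is optimal for $\overline M$, and $O(\Delta^{-1/2})$-optimal for $M$.

When a simplex fits in $\mathbb R^d$, we can identify the centers and the exact order of the error. Simplex optima are familiar from neural collapse (Papyan et al., 2020; Lu & Steinerberger, 2022), and Harker & Bhaskara (2023) observed the triangle numerically. Let $\operatorname{dist}^2(X,Y)$ be the minimum of $\|X-Z\|^2+\|Y-Z\|^2$ over $Z\in\mathbb R^{d\times n}$ with $Z^\top Z=\Theta^*$.

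**Theorem 10.** *Consider a separated symmetric SBM with $3\le K\le d+1$ and $\Delta\ge1$. With probability at least $1-n^{-5}$, every $\delta$-optimal solution has $\operatorname{dist}^2(X,Y)\le C(\delta+1/\Delta)$. If $\Delta\to\infty$, then with probability $1-o(1)$ every optimal solution has $\operatorname{dist}^2(X,Y)\ge c/\Delta$.*

The proof is in Appendix D. The contrast with Theorem 6 has a geometric cause. With two blocks, the gradient at a cluster center is radial, and the norm constraint absorbs its fluctuations. With three or more, it has a tangential component of order $\Delta^{-1/2}$.

## 7 CONCLUSION

For two blocks, we determined the error exponent of optimal DeepWalk and SGNS embeddings and the degree at which they become exactly antipodal. For more blocks, we proved clustering at rate $1/\Delta$ and showed that this rate is tight for simplices.

Our results assume fixed ratios of edge probabilities and concern near-optimal solutions, without analyzing an algorithm that finds them. Theorem 9 does not assert that different blocks have different centers. For DeepWalk with $d=1$, the exponent of $\operatorname{err}(X)$ alone is not determined here.

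## A DETAILS OF SECTION 3

We prove Theorem 2. Throughout, $\mathcal L$ is evaluated at $\overline M$.

**Averaging.** Put $F=X-\overline X$ and $F'=Y-\overline Y$. The gradient at $\overline X^\top\overline Y$ is constant on blocks, while $X^\top Y-\overline X^\top\overline Y$ has zero block sums. Moreover,

$$[X^\top Y-\overline X^\top\overline Y]=F^\top[\overline Y]+\overline X^\top F'+F^\top F',$$

and the three summands are orthogonal. By (2),

$$\mathcal L(\overline X,\overline Y)-\mathcal L(X,Y)\ge\frac c{n^2}\Big(\|F^\top[\overline Y]\|_F^2+\|\overline X^\top F'\|_F^2\Big).\tag{12}$$

Thus averaging never decreases the value. In particular, $\Theta^\circ$ can be taken block structured, and $r\le K$. Up to an additive constant, the problem over block structured solutions does not depend on $n$.

**An unused direction certifies optimality.** This step adapts the rank deficiency argument of Burer & Monteiro (2003) and Journée et al. (2010). Suppose that all columns of a maximizer $(X,Y)$ in dimension $d$ are orthogonal to a unit vector $w$. Let $\Theta=X^\top Y$ and $R=\nabla\mathcal L(\Theta)$, and put $\nu_i=n\sum_jR_{ij}\Theta_{ij}$ and $\mu_j=n\sum_iR_{ij}\Theta_{ij}$.

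Given $\xi,\xi'\in\mathbb R^n$ and small $h>0$, replace $x_i$ by $\sqrt{1-h\xi_i^2}\,x_i+\sqrt h\,\xi_iw$, and change $y_j$ similarly using $\xi'_j$. This preserves feasibility. The derivative of the value at $h=0$ is nonpositive, so

$$\xi^\top R\xi'\le\tfrac12\operatorname{avg}_i\big(\nu_i\xi_i^2+\mu_i\xi_i'^2\big).$$

It follows that $\nu_i,\mu_i\ge0$. If $\nu_i=0$, letting $\xi_i$ vary shows that row $i$ of $R$ vanishes. The same holds for $\mu_j$ and column $j$. Summing the inequality over the coordinates of a feasible $(X',Y')$ of any dimension gives

$$R\cdot(\Theta-X'^\top Y')\ge\tfrac12\operatorname{avg}_i\big[\nu_i(1-|x_i'|^2)+\mu_i(1-|y_i'|^2)\big]\ge0.\tag{13}$$

By concavity, $\Theta$ is optimal over all dimensions, and so $[\Theta]=[\Theta^\circ]$.

**Reducing the dimension.** Call a solution *full* if $X$ and $[Y]$ both have rank $d$. In that case $[X^\top Y]=X^\top[Y]$ has rank $d$. Otherwise some unit vector $w$ is orthogonal to all columns of $X$ or to all columns of $[Y]$. Projecting $X$ and $Y$ onto $w^\perp$ then preserves feasibility, block structure and $[X^\top Y]$. Repeating this step shows that $[\Theta^\circ]$ is attained in dimension $r$.

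**Part 1.** Let $d\le r$. If a maximizer were not full, projection and (13) would give $r\le d-1$. So every maximizer is full. By compactness, all block structured solutions of value close enough to the optimum satisfy $\overline X\,\overline X^\top/n\succeq c\,\mathrm{Id}$ and $[\overline Y][\overline Y]^\top/n\succeq c\,\mathrm{Id}$. Now apply (12).

**Part 2.** Apply (13) to a block structured solution attaining $[\Theta^\circ]$, placed in dimension $r+1$. Since the constraint binds, all $\nu_i,\mu_i$ are at least $c$. Take $(X',Y')=(\overline X,\overline Y)$, which is $\epsilon$-optimal by (12). Combining (2) and (13) with $1-\|\overline X\|^2\ge\|X-\overline X\|^2$, and the same inequality for $Y$, proves the claim. ∎

## B DETAILS OF SECTION 4

### B.1 Proof of Theorem 4

Let $\Delta_i=\sum_jP_{ij}$. Split $d_i$ into its contributions from $j<i$ and from $j>i$. Within each of these two families, the $n$ variables are independent. By Rosenthal's inequality, their squared deviations divided by $\Delta$ have bounded twelfth moments. Applying Rosenthal's inequality to the sums, and then Markov's inequality, gives

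$$\sum_i(d_i-\Delta_i)^2\le C_2n\Delta\tag{14}$$

with probability $1-O(n^{-6})$. Here $C_2$ does not depend on $c_0$. This proves the bounds on $|E|$ and $\pi$.

Take $c_0$ so small that $2c_0\le\Delta_i/\Delta\le1/(2c_0)$. Every irregular vertex then has $1+d_i/\Delta\le C(d_i-\Delta_i)^2/\Delta^2$, so $\beta\le C/\Delta$.

We use the following case of Le et al. (2017, Theorem 1.1). Let $d^*=n\max P_{ij}$. With probability at least $1-n^{-6}$, deleting all edges at any set of at most $10n/d^*$ vertices leaves an adjacency matrix $A'$ with

$$\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt{d^*}+\sqrt{d'}),$$

where $d'$ is the maximum degree of $A'$. Let $\mathcal E$ be the intersection of this event with (14).

By (14), at most $4C_2c_0^2n/\Delta$ vertices have degree above $\Delta/c_0$. For small $c_0$, the quoted result applies to this set. Let $\Pi$ be the coordinate projection onto regular vertices. Since $\|P-\mathbb EA\|_{\rm op}\le1$, we obtain $\|\Pi(A-P)\Pi\|_{\rm op}\le C\sqrt\Delta$.

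Put $W_0=\Pi W\Pi$ and $G_0=\Pi A\Pi/(2|E|)$. Replacing $A$ by $P$ in the numerators changes $W_0$ and $nG_0$ by $O(\Delta^{-1/2})$ in spectral norm. The resulting matrices differ from $\overline W$ and $P/\Delta$, respectively, by entries of size at most

$$\frac Cn\Big(\Delta^{-1/2}+\frac{|d_i-\Delta_i|}\Delta+\mathbb 1\{i\text{ or }j\text{ is irregular}\}\Big).$$

These differences have Frobenius norm $O(\Delta^{-1/2})$. Hence

$$\|W_0-\overline W\|_{\rm op}+\|nG_0-P/\Delta\|_{\rm op}\le C\Delta^{-1/2}.\tag{15}$$

Let $M_0=\sum_t\omega_tG_0W_0^{t-1}$. Since $n\overline M=\sum_t\omega_t(P/\Delta)\overline W^{t-1}$ and all factors have bounded norm, (15) gives the required bound on $N=M_0-\overline M$.

The matrix $H=M-M_0$ is nonnegative. Its mass is at most the probability that a stationary walk of $T$ steps visits an irregular vertex. This is at most $(T+1)\sum_{i\text{ irregular}}\pi_i\le C\beta$.

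Finally, in the symmetric SBM, Chernoff's bounds give $\Pr[d_i<c_0\Delta]\le\exp(1-\Delta+c_0\Delta\log(e/c_0))$ and $\Pr[d_i\ge x\Delta]\le(e/x)^{x\Delta}$ for $x\ge1$. These imply the bound on $\mathbb E\beta$. ∎

### B.2 Proof of Lemma 5

Write $\varrho=\|X-X'\|+\|Y-Y'\|$. By (1) and Theorem 4, in every dimension,

$$|(M-\overline M)\cdot(X^\top Y-X'^\top Y')|\le C\varrho/\sqrt\Delta+C\beta.\tag{16}$$

For DeepWalk, the $i$th log-sum-exp changes by at most $|x_i-x_i'|+e^2\|Y-Y'\|$. Cauchy–Schwarz with $\|n\pi-n\overline\pi\|\le C/\sqrt\Delta$ completes this case.

For SGNS, (16) also holds for $\pi\pi^\top-\overline\pi\,\overline\pi^\top$, whose spectral norm is $O(1/(n\sqrt\Delta))$. The Taylor series $\log\sigma(t)=\sum_kc_kt^k$ has radius of convergence greater than $3$, so $\sum_kk|c_k|<\infty$. Apply (16) to the tensor powers $x_i^{\otimes k},y_j^{\otimes k}$, using $|x^{\otimes k}-x'^{\otimes k}|\le k|x-x'|$, and sum over $k$.

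For block structured solutions, the objective involves only the block sums of $M$ and $\pi$. These are within $C/\sqrt\Delta$ of those of $\overline M$ and $\overline\pi$. Their coefficients are Lipschitz functions of $[\Theta]$, which gives the last assertion. ∎

## C DETAILS OF SECTION 5

### C.1 Proof of Lemma 8

Choose a small $\epsilon_1\in(0,1/2)$. Call $j$ *atypical* if $|U_j-\theta|>\epsilon_1$ or $|\hat d_j-1|>\epsilon_1$. All other vertices are regular. Let $\mathcal B$ consist of the irregular vertices and those with at least $k$ atypical neighbors, for a constant $k$ chosen below. For large $\Delta$, every vertex outside $\mathcal B$ has a regular neighbor.

Fix distinct $i,j_1,\dots,j_k$. The edges from each $j_l$ to vertices outside this list determine $U_{j_l}$ and $\hat d_{j_l}$ up to $k/\Delta$. These $k$ families of edges are independent of one another and of the edges $ij_l$. By Bernstein's inequality, for large $\Delta$ each family allows its vertex to be atypical with probability at most $e^{-c_1\Delta}$, where $c_1$ depends only on $\epsilon_1$.

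A union bound shows that $i$ has $k$ atypical neighbors with probability at most $(\Delta e^{-c_1\Delta})^k$. Taking $k=\lceil4/c_1\rceil$ makes this at most $e^{-2\Delta}$. Together with Theorem 4, this gives $\mathbb E\beta'\le2e^{-I'\Delta}$.

Let $g=Wz-\theta z$. Then $|g_j|\le2$ always, and $|g_j|\le4\epsilon_1$ unless $j$ is atypical. So for large $\Delta$, we have $|Wg|\le5\epsilon_1+2\cdot\mathbf1_{\mathcal B}$ entrywise. The identity

$$W^tz-\theta^{t-1}Wz=\sum_{l=1}^{t-1}\theta^{t-1-l}W^lg$$

now gives

$$\big|n(Mz)_i-\kappa n\pi_i(Wz)_i\big|\le5T\epsilon_1n\pi_i+2n\pi_i\sum_{l=0}^{T-2}(W^l\mathbf1_{\mathcal B})_i.\tag{17}$$

By stationarity, the last term has average at most $2T\sum_{i\in\mathcal B}\pi_i\le C\beta'$.

By (5), the DeepWalk margins are

$$\nu_i=nz_i(Mz)_i-\tau n\pi_i,\qquad\mu_i=nz_i(Mz)_i-\tau-z_i\pi^\top z,$$

and the SGNS margins are

$$\nu_i=\mu_i=nz_i(Mz)_i-\tau n\pi_i-s_nn\pi_iz_i\pi^\top z.$$

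On $\mathcal E$ we have $\pi^\top z=O(\Delta^{-1/2})$. Also $n\pi_i$ and $nz_i\pi_i(Wz)_i$ equal $\hat d_i$ and $U_i$, up to a factor $1+O(\Delta^{-1/2})$.

At regular vertices, all errors other than the last term of (17) therefore total at most $\epsilon$, provided $\epsilon_1$ is small and $\Delta$ is large. At irregular vertices they total at most $C(1+\hat d_i)$. Let $\psi_i$ be twice the last term of (17), plus $C(1+\hat d_i)$ if $i$ is irregular. ∎

### C.2 Proof of Theorem 6, Part 3

Fix $\eta'>0$ sufficiently small in terms of $\eta$, $I$ and $1-I$.

**Finding negative margins.** Let $\alpha_\pm=(1\pm\theta)/2$, and let $t$ be the maximizer in (4). Put $\alpha_\pm'=\alpha_\pm e^{\mp t}$ for DeepWalk and $\alpha_\pm'=\alpha_\pm e^{(\vartheta\mp1)t}$ for SGNS.

The stationarity equation for $t$ says that $\mu_j^\circ=0$ for a vertex with $\alpha_+'\Delta$ neighbors in its own block and $\alpha_-'\Delta$ in the other. It also gives

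$$\sum_\pm\big[\alpha_\pm'\log(\alpha_\pm'/\alpha_\pm)-\alpha_\pm'+\alpha_\pm\big]=I.$$

Increase $\alpha_-'$ slightly, so that this sum is at most $I+\eta'/2$ and the corresponding value of $\mu_j^\circ$ lies in $(-\tau/2,0)$. Choose $\epsilon$ so small that this value is below $-3\epsilon$, and that Section 5.2 applies with $\eta'$ in place of $\eta$. With probability $1-o(1)$, the event $\mathcal E$ holds and

$$\Xi\le e^{-(I-\eta')\Delta},\qquad\beta'\le e^{-(I'-\eta')\Delta}.\tag{18}$$

Fix $V'\subset V_1$ of size $\lfloor n/\Delta^2\rfloor$. For $j\in V'$, consider the event that $j$ has $\lfloor\alpha_+'\Delta\rfloor$ neighbors in $V_1\setminus V'$ and $\lfloor\alpha_-'\Delta\rfloor$ in $V_2$. These events are independent. Since $\Delta=O(\log n)$, Stirling's formula shows that each has probability at least $e^{-(I+\eta')\Delta}$.

The expected number of these events tends to infinity, because $I\Delta\le(1-\eta)\log n$. So at least half the expected number occur, with probability $1-o(1)$. Independently of them, each vertex has a neighbor inside $V'$ with probability $O(1/\Delta)$. By Markov's inequality, with probability $1-o(1)$ at least half of the selected vertices have no such neighbor.

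Discard from these the at most $Cn\beta'$ vertices that lie in $\mathcal B$ or have $\psi_j>\epsilon$. By (18) and Lemma 8, there remains a set $Q$ disjoint from $\mathcal B$ with

$$|Q|=\lceil ne^{-(I+2\eta')\Delta}\rceil,\qquad-\tau\le\mu_j\le-\epsilon\quad(j\in Q).\tag{19}$$

For small $\eta'$, both $\beta'$ and $\Xi^{3/2}$ are $o(|Q|/n)$.

**The joint error.** Start from an antipodal solution and multiply $y_j$ by $1-h$ for each $j\in Q$. The linear gain is at least $h\epsilon|Q|/n$. The Taylor remainder is at most $Ch^2|Q|/n$. For DeepWalk this is because softmax weights are at most $e^2/n$, and for SGNS because $\sum_{j\in Q}\pi_j\le C|Q|/n$. Taking $h$ to be a small constant, the optimum exceeds $\mathcal L^*$ by at least $c|Q|/n$.

Let $(X,Y)$ be optimal, take $u$ from Lemma 7, and let $u_X$ attain $\operatorname{err}(X)$. By (11), $|u-u_X|\le C\sqrt\Xi$. So $\ell_i\le|x_i-z_iu_X|+C\sqrt\Xi$, and similarly for $Y$. Inequality (10) and Cauchy–Schwarz give

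$$c|Q|/n\le C\sqrt\Xi\Big(\sqrt{\operatorname{err}(X)}+\sqrt{\operatorname{err}(Y)}\Big)+C\Xi^{3/2}+C\beta'.$$

By (18) and (19), $\operatorname{err}(X)+\operatorname{err}(Y)\ge ce^{-(I+5\eta')\Delta}$, which suffices.

**The node error for DeepWalk, $d\ge2$.** Now take $u=u_X$, and put $F=X-uz^\top$ and $F'=Y-uz^\top$. Then $\|F\|^2=\operatorname{err}(X)$, and $\|F'\|\le C\sqrt\Xi$ by (11).

The gradient at $(uz^\top,Y)$ differs from $R$ by entries of size at most $C\pi_i(|f_j'|+\|F'\|)/n$. Concavity and (6) therefore give

$$\begin{aligned}\mathcal L(M;X,Y)-\mathcal L(M;uz^\top,Y)&\le-\operatorname{avg}_i\nu_i(1-z_i\langle x_i,u\rangle)+C\|F\|\|F'\|+C\beta\\&\le C\sqrt{\Xi\operatorname{err}(X)}+C\beta'.\end{aligned}\tag{20}$$

The last step bounds the negative margins as in (10).

It remains to show that fixing the node vectors at $uz^\top$ loses value. Let $Y^\circ$ maximize $\mathcal L(M;uz^\top,\cdot)$. We may take $y_j^\circ=t_ju$. Its value is at least $\mathcal L^*$, so (8) gives $\operatorname{avg}_j|t_j-z_j|=o(1)$. All softmax denominators are thus $n(\cosh1+o(1))$, and

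$$n\,\frac{\partial\mathcal L}{\partial t_j}=n(Mz)_j-\frac{\sinh t_j}{\cosh1}+o(1).$$

For $j\in Q$, (19) gives $|n(Mz)_j|\le\tanh1-\epsilon+o(1)$. Optimality therefore forces $|t_j|\le1-c_2$ for a constant $c_2>0$.

Choose a regular neighbor of each $j\in Q$, and let $\Gamma$ be the set of chosen vertices. Take a unit vector $w\perp u$. Add $c_2w$ to $y_j^\circ$ for $j\in Q$, and replace $z_iu$ by $\sqrt{1-h^2}\,z_iu+hw$ for $i\in\Gamma$. The result is feasible.

Only the rows of $\Theta$ indexed by $\Gamma$ change, and they change by $c_2h\mathbf1_Q+O(h^2)$. We have $\sum_{i\in\Gamma}\pi_i\le C|Q|/n$, and $M_{ij}\ge c/(n\Delta)$ on edges. Hence the gain is at least

$$\frac{|Q|}n\Big(\frac{ch}\Delta-Ch^2-Ch\frac{|Q|}n\Big).$$

Since $|Q|/n=o(1/\Delta)$, taking $h$ to be a small multiple of $1/\Delta$ gains at least $c|Q|/(n\Delta^2)$. This is a lower bound for the left side of (20). It follows that $\operatorname{err}(X)\ge c\Delta^{-4}e^{-(I+5\eta')\Delta}$, as required. ∎

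## D DETAILS OF SECTION 6

We prove Theorem 10. We may assume that $\Delta$ is large and that $\mathcal E$ holds.

**Upper bound.** Let $\epsilon=\mathcal L(\overline M;\Theta^*)-\mathcal L(\overline M;X,Y)$. By (12), (2) and Lemma 3,

$$\epsilon\ge c\big(1-\operatorname{Cov}(X,Y)\big)+c\|[\overline X^\top\overline Y-\Theta^*]\|_\infty^2\ge0.$$

Lemma 3 places both $X$ and $Y$ within $O(\sqrt\epsilon)$ of $X^c$. Regard $X^c$ as a $d\times K$ matrix. Its Gram matrix $G$ is then within $O(\sqrt\epsilon)$ of the simplex Gram matrix $G^*$.

Both matrices annihilate $\mathbf1$, and $G^*$ is the scalar $K/(K-1)$ on $\mathbf1^\perp$. Therefore $\|G^{1/2}-G^{*1/2}\|_F\le\|G-G^*\|_F$. Since $d\ge K-1$, polar decomposition gives $X^c=OG^{1/2}$ for an isometry $O:\mathbf1^\perp\to\mathbb R^d$. The simplex $OG^{*1/2}$ shows that $\operatorname{dist}^2(X,Y)\le C\epsilon$.

Lemma 5, applied to a nearest simplex, now yields

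$$\mathcal L(M;X,Y)-\mathcal L(M;\Theta^*)\le-c\operatorname{dist}^2(X,Y)+C\operatorname{dist}(X,Y)/\sqrt\Delta+C\beta.\tag{21}$$

The left side is at least $-\delta$, and $\beta\le C/\Delta$. This proves the upper bound.

**Lower bound.** Let $\varphi=\mathbf1_{V_2}-\mathbf1_{V_3}$. Put $\chi_i=\operatorname{sign}((A\varphi)_i)$ for $i\in V_1$, with $\operatorname{sign}(0)=0$, and $\chi_i=0$ elsewhere.

The variables $(A\varphi)_i$, $i\in V_1$, are independent and symmetric, with variance of order $\Delta$ and fourth moment $O(\Delta^2)$. Together with Theorem 4, this shows that with probability $1-o(1)$,

$$\chi^\top A\varphi\ge cn\sqrt\Delta,\qquad\operatorname{avg}_i\chi_i=o(1),\qquad\beta=o(1/\Delta).$$

By (15), $\|nG_0\chi\|=o(1)$ and $\|W_0^{t-1}\varphi-\theta^{t-1}\varphi\|=O(\Delta^{-1/2})$. Consequently,

$$\chi^\top M\varphi=\kappa\frac{\chi^\top A\varphi}{2|E|}+o(\Delta^{-1/2})+O(\beta)\ge\frac c{\sqrt\Delta}.$$

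Let $R=\nabla\mathcal L(M;\Theta^*)$. For DeepWalk, $\chi^\top R\varphi=\chi^\top M\varphi$. For SGNS,

$$\chi^\top R\varphi=\sigma(\zeta)\chi^\top M\varphi-s_n\sigma(-\zeta)(\chi^\top\pi)(\pi^\top\varphi),$$

where $\chi^\top\pi=o(1)$ and $\pi^\top\varphi=O(\Delta^{-1/2})$. In both cases $\chi^\top R\varphi\ge c/\sqrt\Delta$.

Start from a simplex solution $X=Y$. Let $w$ be the unit vector along the second center minus the third. It is orthogonal to the first center, and $\langle w,y_j\rangle=c_3\varphi_j$ for a constant $c_3>0$. Replace $x_i$ by $\sqrt{1-h^2\chi_i^2}\,x_i+h\chi_iw$.

Each entry of $\Theta$ changes by $c_3h\chi_i\varphi_j+O(h^2)$, so the value increases by at least $ch/\sqrt\Delta-Ch^2$. Taking $h$ to be a small multiple of $\Delta^{-1/2}$ gains $c/\Delta$. For an optimal solution, the left side of (21) is therefore at least $c/\Delta$. Since $\beta=o(1/\Delta)$, this forces $\operatorname{dist}^2(X,Y)\ge c/\Delta$. ∎
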